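# The Complexity of Sliced Goodness-of-Fit Testing with a Score Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies test an unnormalized model through its score, without sampling from it. Their sliced versions aim to do so in high dimension whenever the model is wrong along a one-dimensional slice. We determine what this task costs. Let the model and the data be strongly log-concave on $\mathbb R^D$ with bounded condition number, and let a test evaluate the score in $R$ adaptive rounds. We show that detecting a unit discrepancy along a slice takes $\exp(D^{\Theta(1/R)})$ samples and evaluations, for all $R\le c\log D/\log\log D$. The lower bound holds even when the slice is known and the discrepancy is a shift of the mean. Kernelized, sliced and learned Stein tests have $R=1$, and with polynomially many samples all of them can miss a shift of size $\sqrt D/\log^4D$. With polynomial resources, testing a model needs as many rounds as sampling from it, up to a factor $O(\log\log D)$. The upper bound is attained by a polynomial Stein discrepancy at a random noise level, and needs no search for slices.

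## 1. Introduction

A goodness-of-fit (GOF) test decides whether samples from an unknown law $q$ agree with a model $p$. Tests based on Stein discrepancies use only the score of $p$ (Gorham & Mackey, 2015; Liu et al., 2016; Chwialkowski et al., 2016). Their appeal is that they avoid both the normalizing constant and the sequential work of sampling from $p$.

These tests lose power as the dimension grows. Gong et al. (2021a) proposed to restore it by comparing $p$ and $q$ along one-dimensional slices. Gong et al. (2021b) showed that finitely many random slices give a valid discrepancy and, for log-concave $q$, derived a spectral method for finding good slices. Their guarantees do not bound the sample size in terms of $D$. This leaves open the question behind the approach: *if a model is wrong along a slice, can its score reveal this at a cost polynomial in the dimension, without sampling from the model?*

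We show that in the worst case it cannot, whatever the choice of slices, kernels or test functions. Our contributions are the following.

- We prove that tests which evaluate the score only at the samples need $\exp(D^{\Omega(1)})$ samples to detect a shifted mean in a known coordinate. This holds when both $p$ and $q$ are log-concave with condition number at most 4. For arbitrary $q$ they need $\exp(\Omega(D))$ samples.

- We allow the score to be evaluated anywhere, in $R$ adaptive rounds. For $R\le c\log D/\log\log D$, the least sufficient budget $N^*$ of samples and evaluations satisfies
$$c\,\frac{D^{1/(4R+2)}}{\log^2D}\ \le\ \log N^*\ \le\ C\,D^{1/(2R)}\log^2D .$$

- We obtain the upper bound from an explicit test, which handles all slices at once by one least-squares regression.

- We show that a polynomial budget requires $\Omega(\log D/\log\log D)$ rounds, whereas $O(\log D)$ rounds suffice to sample from $p$. The number of rounds must also grow polynomially with the condition number.

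**Road map:** Section 2 defines the testing problem. Section 3 states the lower bounds. Section 4 analyses a smoothed Stein discrepancy, and Section 5 turns it into a test and gives the trade-off. All proofs, and the published results they use, are in the appendix.

## 2. Background

Write $s_p=\nabla\log p$ for the score and $\mathcal A_pf=s_p^Tf+\operatorname{div}f$ for the Stein operator. For Lipschitz or polynomial fields $f$ and the smooth densities considered here,
$$\mathbb E_q[\mathcal A_pf]=\mathbb E_q[(s_p-s_q)^Tf].\tag{1}$$
A Stein discrepancy maximizes (1) over a class of fields. The sliced discrepancy uses fields $f(x)=r\,h(g^Tx)$, with slice directions $r,g\in\mathbb S^{D-1}$. The Fisher divergence is $\mathrm{FI}(q\|p)=\mathbb E_q|s_p-s_q|^2$.

We measure the error along the worst slice by
$$\mathcal W_{\max}(q,p)=\sup_{g\in\mathbb S^{D-1}}\ \sup_{\operatorname{Lip}(h)\le1}\ \mathbb E_p\,h(g^Tx)-\mathbb E_q\,h(g^Tx).$$

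### 2.1 Score-based tests

For $\kappa\ge2$, let $\mathcal C_\kappa$ be the set of densities $p\propto e^{-V}$ on $\mathbb R^D$ with
$$V\in C^\infty,\qquad \tfrac12I\preceq\nabla^2V\preceq\kappa I,\qquad \nabla V(0)=0.$$
These densities satisfy the log-concavity and Poincaré assumptions of Gong et al. (2021b, Assumptions 7–8). Their mode is known, so no optimization problem is hidden in the task.

**Definition 2.1.** An *$(N,R)$-test* is a randomized procedure that receives $N$ independent samples from $q$. It then makes $R$ rounds of at most $N$ queries each, and accepts or rejects. Queries may depend on the samples and on the answers of earlier rounds. At a query $x$, the *score oracle* returns $s_p(x)$. The *full oracle* returns $V(x)-V(0)$ and all derivatives of $V$ at $x$. A *Stein test* is an $(N,1)$-test that queries only the samples.

Stein tests include the kernelized tests, the sliced tests with random, optimized or estimated active slices, and the learned test of Grathwohl et al. (2020), together with their bootstrap thresholds.

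A test *distinguishes* the null $q=p$ from an alternative if it is correct with probability at least $2/3$ on every pair in either hypothesis. Let $N^*(D,R,\kappa)$ be the least $N$ for which some $(N,R)$-test distinguishes
$$q=p\qquad\text{from}\qquad\mathcal W_{\max}(q,p)\ge1,\qquad\text{over }p,q\in\mathcal C_\kappa.\tag{2}$$
Our lower bounds allow the full oracle and unlimited computation. Our upper bounds use only the score oracle.

## 3. Limits of score-based tests

### 3.1 Are scores at the samples enough?

We begin with the simple case of unrestricted data.

**Proposition 1 (Arbitrary data).** *There is a universal $c>0$ such that, for large $D$, no Stein test with $N\le e^{cD}$ distinguishes $q=p=\mathcal N(0,I)$ from the pairs with $p\in\mathcal C_2$, $q$ arbitrary and $\mathbb E_px_D-\mathbb E_qx_D\ge c\sqrt D$.*

In the proof, $q$ is supported on exponentially many hidden points, and the model has the Gaussian score near each of them. This example has two weaknesses. The data law is irregular, and a single query at a fresh Gaussian point exposes the model.

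### 3.2 Do regular data and adaptive queries help?

The next theorem removes both weaknesses.

**Theorem 1 (Lower bound).** *There are universal $c,C>0$ with the following property. Let $\kappa,D,N\ge2$ and $\Delta,R\ge1$. Put $L=\log(ND)$ and $K=C(RL)^2\log(2+RL)$, and suppose that*
$$\Delta R^3K^{3/2}\big(1+4\sqrt{K/\kappa}\big)^{2R-2}\le c\sqrt D.\tag{3}$$
*Then no $(N,R)$-test distinguishes $q=p$ from $\mathbb E_px_D-\mathbb E_qx_D\ge\Delta$ over $p,q\in\mathcal C_\kappa$.*

Taking $R=1$ gives the following consequence. For comparison, any two means in $\mathcal C_\kappa$ are within $2\sqrt{2D}$ of each other.

**Corollary 1.1 (Stein tests).** *Fix $a>0$. For large $D$, no Stein test with $D^a$ samples distinguishes $q=p$ from $\mathbb E_px_D-\mathbb E_qx_D\ge\sqrt D/\log^4D$ over $p,q\in\mathcal C_2$.*

Intuitively, the proof replaces the hidden points by the region where a smooth random field $B$ is large. Tilting the data by $e^{\lambda B}$ moves them into this region and preserves log-concavity, and $N$ samples cannot reveal the tilt. The error in the model is placed where $B$ is small, so a test must query away from the data.

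To slow the test down, the error is switched on only where the last of $R$ further random fields is large. A chain of convex penalties makes this happen at typical points of the model. Far from the data, a test uncovers one of these fields per round. Near the data it may know all of them, but this knowledge spreads only a short distance in each round.

## 4. Smoothed Stein discrepancy

### 4.1 Controlling the relative entropy

Let $\Pi_k$ be the orthogonal projection in $L^2(q)$ onto polynomial fields of degree at most $k$. By (1),
$$S_k(q,p):=\sup_{\deg f\le k,\ \mathbb E_q|f|^2\le1}\mathbb E_q[\mathcal A_pf]=\|\Pi_k(s_p-s_q)\|_{L^2(q)}.$$
These fields form the linear span of the sliced fields $r\,(g^Tx)^j$ with $j\le k$. Passing to the span replaces the search over directions by a projection.

**Proposition 2 (Improved log-Sobolev inequality).** *If the Hessians of $-\log p$ and $-\log q$ lie between $\frac13I$ and $\kappa I$, then for every $k\ge1$,*
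$$\mathrm{KL}(q\|p)\le\tfrac32S_k(q,p)^2+\frac{3\sqrt\kappa}{k}\,\mathrm{FI}(q\|p).$$

### 4.2 Choosing the noise level

Proposition 2 shows that $S_k$ can miss a discrepancy only if the Fisher divergence is much larger than the relative entropy. This cannot persist when noise is added to both laws. The Fisher divergence governs the rate at which relative entropy is lost, while an error along a slice survives a small amount of noise. Write $p_\tau=p*\mathcal N(0,\tau I)$, and define $q_\tau$ likewise.

**Theorem 2 (A random noise level exposes every slice).** *Let $p,q\in\mathcal C_\kappa$ satisfy $\mathcal W_{\max}(q,p)\ge1$. Let $0<\bar\tau\le1/16$ and*
$$k=\big\lceil240\sqrt\kappa\,\log(48\kappa^2D)/\bar\tau\big\rceil.\tag{4}$$
*If $\tau$ is uniform on $[\bar\tau/2,\bar\tau]$, then $S_k(q_\tau,p_\tau)\ge1/9$ with probability at least $9/10$.*

More noise therefore permits a lower degree. It also makes the score of $p_\tau$ harder to compute, which is where the rounds are spent.

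## 5. The testing algorithm

**Algorithm 1 (Smoothed Stein test).**

*Input:* samples $X_1,\dots,X_n\sim q$, the score oracle, $\kappa$ and $R$.

1. Set $\bar\tau=D^{-1/(2R)}/(600\kappa^2)$ and define $k$ by (4). Draw $\tau$ uniformly from $[\bar\tau/2,\bar\tau]$.
2. Set $Y_i=X_i+\sqrt\tau\,G_i$, with independent $G_i\sim\mathcal N(0,I)$.
3. For all $i$ in parallel, compute the $R$-round estimate $\hat s(Y_i)$ of $s_{p_\tau}(Y_i)$ given in Lemma 9.
4. Fit a polynomial field $\hat f$ of degree at most $k$ to the pairs $(Y_i,\ \hat s(Y_i)+G_i/\sqrt\tau)$ by least squares.
5. Reject if $\hat S=\big(\frac1n\sum_i|\hat f(Y_i)|^2\big)^{1/2}$ exceeds $1/20$.

**Theorem 3 (Guarantee for Algorithm 1).** *For $1\le R\le\log D$, Algorithm 1 solves (2) with at most $\exp(C_\kappa D^{1/(2R)}\log^2D)$ samples, queries and arithmetic operations.*

### 5.1 Computational cost

Theorems 1 and 3 combine to give our main result.

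**Theorem 4 (Trade-off between budget and rounds).** *For each $\kappa\ge2$ there are $c,C>0$ such that, for $D\ge C$ and $1\le R\le c\log D/\log\log D$,*
$$c\,\frac{D^{1/(4R+2)}}{\log^2D}\le\log N^*(D,R,\kappa)\le C\,D^{1/(2R)}\log^2D.$$
*In particular, $N^*=\exp(D^{\Theta(1/R)})$ uniformly in this range.*

We can also fix a polynomial budget and count rounds.

**Theorem 5 (Testing is nearly as sequential as sampling).** *Fix a sufficiently large $a$, and let $R^*$ be the least $R$ with $N^*(D,R,\kappa)\le D^a$. For large $D$ and $2\le\kappa\le D^{1/4}$,*
$$c_a\left(\frac{\log D}{\log\log D}+\Big(\frac{\kappa}{\log\kappa}\Big)^{1/4}\right)\le R^*\le C\kappa\log D.$$

The upper bound is obtained by sampling from $p$ and running a two-sample test.

## 6. Related Work

**Limits of Stein discrepancies:** Known failures arise from unsuitable kernels (Gorham & Mackey, 2017) or from separated modes (Wenliang & Kanagawa, 2020). Ours holds for every statistic, on well-conditioned log-concave laws. Minimax bounds for nonparametric GOF testing treat $p$ as known (Arias-Castro et al., 2018; Hagrass et al., 2024). With $p$ known, a constant number of samples detects the alternatives of Theorem 1, so the obstruction here is of a different kind. A conceptual precedent is the computational hardness of diagnosing convergence of discrete Markov chains (Bhatnagar et al., 2011).

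**Oracle complexity of sampling:** Picard iteration gives parallel samplers of polylogarithmic and logarithmic depth (Shen & Lee, 2019; Anari et al., 2024; Zhou & Sugiyama, 2025). Lemma 8 is a simple version of that method. Dogariu (2026) proves sharp lower bounds on parallel depth at fixed condition number. Chewi et al. (2023) and Zhou & Suzuki (2026) prove query lower bounds, the latter also for samplers given one warm sample. These bounds do not cover a tester, which under the null holds $N$ exact samples and could simply output one.

**Borrowed techniques:** Chains that reveal one link per round come from optimization (Nemirovski, 1994; Woodworth & Srebro, 2016). Our features are a smooth form of the locality-sensitive hashing of Datar et al. (2004). Lemma 6 is a planting argument in the sense of Achlioptas & Coja-Oghlan (2008).

Proposition 2 combines the polynomial approximation theorem of Bizeul & Klartag (2026) with the transport proof of the log-Sobolev inequality (Cordero-Erausquin, 2002), keeping the remainder as in Fathi et al. (2016). Ledoux et al. (2015) give a different improvement through Stein kernels. Algorithm 1 draws on polynomial Stein discrepancies (Srinivasan et al., 2024) and denoising regression (Vincent, 2011). Liu et al. (2023) perturb samples to improve Stein tests on multimodal models.

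## 7. Conclusion

Finding the best slice does not remove the curse of dimensionality from Stein tests. For well-conditioned log-concave laws, $R$ rounds of score evaluation reduce the cost to $\exp(D^{\Theta(1/R)})$, and polynomial cost requires almost as many rounds as sampling.

We do not determine the constant in the exponent, and the dependence on $\kappa$ in Theorem 5 is not tight. The power guarantee of Algorithm 1 assumes $q\in\mathcal C_\kappa$. The lower bounds concern worst-case models given by an oracle. They leave room for guarantees on structured models, but show that such guarantees must use more than smoothness and log-concavity.

## References

- Achlioptas, D., Coja-Oghlan, A. Algorithmic barriers from phase transitions. FOCS, 2008.
- Anari, N., Chewi, S., Vuong, T.-D. Fast parallel sampling under isoperimetry. COLT, 2024.
- Arias-Castro, E., Pelletier, B., Saligrama, V. Remember the curse of dimensionality. J. Nonparametr. Stat., 2018.
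- Bakry, D., Gentil, I., Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Bhatnagar, N., Bogdanov, A., Mossel, E. The computational complexity of estimating MCMC convergence time. RANDOM, 2011.
- Bizeul, P., Klartag, B. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2026.
- Bobkov, S. Remarks on the growth of $L^p$-norms of polynomials. Lecture Notes in Math. 1745, 2000.
- Bourgain, J. On the distribution of polynomials on high-dimensional convex sets. Lecture Notes in Math. 1469, 1991.
- Brascamp, H., Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
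- Chwialkowski, K., Strathmann, H., Gretton, A. A kernel test of goodness of fit. ICML, 2016.
- Cordero-Erausquin, D. Some applications of mass transport to Gaussian-type inequalities. Arch. Ration. Mech. Anal., 2002.
- Datar, M., Immorlica, N., Indyk, P., Mirrokni, V. Locality-sensitive hashing scheme based on p-stable distributions. SoCG, 2004.
- Dogariu, E. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- Fathi, M., Indrei, E., Ledoux, M. Quantitative logarithmic Sobolev inequalities and stability estimates. Discrete Contin. Dyn. Syst., 2016.
- Gong, W., Li, Y., Hernández-Lobato, J. M. Sliced kernelized Stein discrepancy. ICLR, 2021a.
- Gong, W., Zhang, K., Li, Y., Hernández-Lobato, J. M. Active slices for sliced Stein discrepancy. ICML, 2021b.
- Gorham, J., Mackey, L. Measuring sample quality with Stein's method. NeurIPS, 2015.
- Gorham, J., Mackey, L. Measuring sample quality with kernels. ICML, 2017.
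- Grathwohl, W., Wang, K.-C., Jacobsen, J.-H., Duvenaud, D., Zemel, R. Cutting out the middle-man. arXiv:2002.05616, 2020.
- Hagrass, O., Sriperumbudur, B., Balasubramanian, K. Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278, 2024.
- Ledoux, M., Nourdin, I., Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal., 2015.
- Liu, Q., Lee, J., Jordan, M. A kernelized Stein discrepancy for goodness-of-fit tests. ICML, 2016.
- Liu, X., Duncan, A., Gandy, A. Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. ICML, 2023.
- Lyu, S. Interpretation and generalization of score matching. UAI, 2009.
- McCann, R. A convexity principle for interacting gases. Adv. Math., 1997.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- Shen, R., Lee, Y. T. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
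- Srinivasan, N., Sutton, M., Drovandi, C., South, L. The polynomial Stein discrepancy for assessing moment convergence. arXiv:2412.05135, 2024.
- Vershynin, R. *High-Dimensional Probability.* Cambridge University Press, 2018.
- Vincent, P. A connection between score matching and denoising autoencoders. Neural Comput., 2011.
- Wenliang, L., Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.
- Woodworth, B., Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Zhou, H., Sugiyama, M. Parallel simulation for log-concave sampling and score-based diffusion models. ICML, 2025.
- Zhou, H., Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## Appendix A. Notation and cited results

Unless stated otherwise, $c,C$ are universal positive constants. We write $\gamma$ for a standard Gaussian measure and $\mathcal W_2$ for the quadratic Wasserstein distance. A term $o(1)$ is bounded by a function of $D$ alone that tends to zero. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

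**(F1) Gaussian concentration** (Vershynin, 2018; Bakry et al., 2014). Let $\xi$ be standard Gaussian. Then $\mathbb Ee^{f(\xi)}\le\exp(\mathbb Ef(\xi)+\operatorname{Lip}(f)^2/2)$. Suppose that vectors $v_s$, indexed by a subset of the ball of radius $5$ in $\mathbb R^n$, satisfy $|v_s|\le\sigma$ and $|v_s-v_{s'}|\le A|s-s'|$. Dudley's bound and concentration give, with probability at least $1-e^{-u}$,
$$\sup_s|\langle\xi,v_s\rangle|\le C\sigma\sqrt{n\log(2+A/\sigma)+u}.$$

**(F2) Strong log-concavity** (Brascamp & Lieb, 1976; Bakry et al., 2014). Let $-\nabla^2\log\nu\succeq aI$ on $\mathbb R^n$, and let $u$ be the mode. Then $\mathbb E_\nu|x-u|^2\le n/a$, each coordinate has variance at most $1/a$, and
$$\tfrac a2\mathcal W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\tfrac1{2a}\mathrm{FI}(\mu\|\nu).$$
Moreover, $-\nabla^2\log\nu_\tau\succeq\frac a{1+a\tau}I$.

**(F3) Optimal transport** (Caffarelli, 2000; McCann, 1997). Suppose $-\nabla^2\log\mu\preceq bI$ and $-\nabla^2\log\nu\succeq aI$. The Brenier map $T$ from $\mu$ to $\nu$ is $\sqrt{b/a}$-Lipschitz. Almost everywhere, $\nabla T$ is symmetric positive definite and $\mu=\nu(T)\det\nabla T$.

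**(F4) Polynomial approximation** (Bizeul & Klartag, 2026, Theorem 1.1, rescaled). If $-\nabla^2\log\mu\succeq aI$ and $f\in H^1(\mu)$, some polynomial $P$ of degree at most $k$ satisfies
$$\mathbb E_\mu(f-P)^2\le\frac{\mathbb E_\mu|\nabla f|^2}{a(k+1)}.$$

**(F5) Moments of polynomials** (Bourgain, 1991; Bobkov, 2000). Under a log-concave law, polynomials of degree at most $k$ satisfy $\|P\|_4\le C^k\|P\|_2$.

**(F6) Relative de Bruijn identity** (Lyu, 2009). For $p,q\in\mathcal C_\kappa$ and $\tau>0$, we have $\frac d{d\tau}\mathrm{KL}(q_\tau\|p_\tau)=-\frac12\mathrm{FI}(q_\tau\|p_\tau)$.

## Appendix B. Theory related to the lower bounds

### B.1 Proof of Proposition 1

Let $\epsilon$ be a small constant and $M=\lceil e^{\epsilon D}\rceil$. Draw $z_1,\dots,z_M$ independently from $\gamma$, let $q$ be uniform on these points, and set $z_0=0$. Define
$$P(x)=\epsilon D\Big(1+\sin\frac{x_D}{\sqrt D}\Big)\prod_{j=0}^M\chi\Big(\frac{8|x-z_j|}{\sqrt D}\Big),\qquad p\propto e^{-|x|^2/2+P}.$$
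With probability $1-o(1)$, the balls of radius $\sqrt D/4$ around the $z_j$ are disjoint and $|\mathbb E_qx_D|\le1$. Then $\|\nabla^2P\|\le C\epsilon$, so $p\in\mathcal C_2$.

Each ball has Gaussian mass at most $e^{-cD}$, and $p\le e^{2\epsilon D}\gamma$. The balls therefore have total $p$-mass $o(1)$. Integration by parts gives
$$\mathbb E_px_D=\mathbb E_p\partial_DP=\epsilon\sqrt D\,\big(\mathbb E_p\cos(x_D/\sqrt D)+o(1)\big).$$
With (F2), this implies $\mathbb E_px_D^2\le2+4\epsilon^2D$. Hence the expected cosine is at least $3/4$, and $\mathbb E_px_D\ge\epsilon\sqrt D/2$.

If $N\le M^{1/3}$, the sampled indices are distinct with probability $1-o(1)$. Averaged over the $z_j$, the sample is then distributed as $\gamma^{\otimes N}$. Since $P$ vanishes near every $z_j$, the oracle answers as it would for $\mathcal N(0,I)$. The acceptance probabilities under the two hypotheses thus differ by $o(1)$. ∎

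### B.2 Local features

Put $m=D-1$ and $\mathbb A=\{x\in\mathbb R^m:\sqrt m/2\le|x|\le2\sqrt m\}$. For a vector-valued map $\Phi$, let $S(x)$ be the set of its coordinates whose closed support contains $x$. All derivatives of $\langle\xi,\Phi\rangle$ at $x$ depend only on the entries of $\xi$ in $S(x)$.

**Lemma 1 (Local features).** *For every integer $\ell\ge1$ and $h\in(0,1]$, there are a finite set $\mathcal I$ and a smooth $\Phi:\mathbb R^m\to[0,\infty)^{\mathcal I}$ such that:*

1. *$|\Phi|\le1$, with equality on $\mathbb A$, and $\Phi(x)=0$ if $|x|\le\sqrt m/4$ or $|x|\ge3\sqrt m$.*
2. *With $\omega=\sqrt\ell/h$, the operator norms satisfy $\|\nabla^j\Phi\|\le C(\omega/\sqrt m)^j$ for $j=1,2,3$.*
3. *If $|x-y|\ge8h\sqrt m$, then $|\Phi(x)1_{S(y)}|^2\le2^{-\ell}$.*

*Proof.* Choose $v_1,\dots,v_M\in\mathbb R^m$ such that, for every unit vector $u$,
$$\frac1M\sum_i\langle v_i,u\rangle^6\le16,\qquad\frac1M\#\{i:|\langle v_i,u\rangle|\le1/4\}\le\frac12.$$
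A large Gaussian sample has both properties, by the law of large numbers for sixth moments and the Glivenko–Cantelli theorem for slabs.

Take a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\psi(t-n)^2=1$, and put
$$\phi(x)=M^{-1/2}\Big(\psi\Big(\frac{\langle v_i,x\rangle}{h\sqrt m}-n\Big)\Big)_{i\le M,\ n\in\mathbb Z}.$$
Then $|\phi|=1$. For $j\le3$, the $j$th derivative of $\phi$ along any unit direction has norm at most $C(h\sqrt m)^{-j}$. Set $\Phi(x)=\zeta(|x|/\sqrt m)\,\phi(x)^{\otimes\ell}$, where $\zeta$ is a fixed smooth cutoff chosen to give property 1. Only finitely many coordinates are not identically zero, and we discard the rest.

For property 2, differentiate $\phi^{\otimes\ell}$ a total of $j$ times along a line. Consider the terms with $a$ factors differentiated once and $b$ factors differentiated at least twice, so that $a+2b\le j$. Fix the positions and orders of the latter factors, which can be done in at most $C\ell^b$ ways. Since $\langle\phi,\phi'\rangle=0$, different sets of positions for the former give orthogonal terms. The total norm is thus at most
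$$C\ell^{b+a/2}(h\sqrt m)^{-j}\le C(\omega/\sqrt m)^j.$$
Polarization and the product rule give property 2, because $\omega\ge1$.

For property 3, suppose that $\phi_{i,n}(x)\ne0$ and that $y$ lies in the support of $\phi_{i,n}$. Then $|\langle v_i,x-y\rangle|\le2h\sqrt m\le|x-y|/4$, which holds for at most half of the indices $i$. These coordinates therefore carry at most half of $|\phi(x)|^2$. The tensor power gives $2^{-\ell}$. ∎

### B.3 A convex chain

**Lemma 2 (Chain).** *Given $\theta,\alpha>0$, there are a constant $a_0$ and a smooth convex $\varphi$ vanishing on $(-\infty,2\theta]$ such that*
$$F(a_1,\dots,a_R)=\sum_{j=1}^R\varphi(a_{j-1}-a_j)$$
*satisfies*
$$0\preceq\nabla^2F\preceq4\alpha I,\qquad\|\nabla F\|_1\le12R^3\theta(1+\alpha^{-1/2})^{2R-2}.$$
*Moreover, the minimizer $u$ of $|a|^2/2+F(a)$ has $u_R=3\theta$.*

*Proof.* Start with a smooth $\varphi$ that vanishes on $(-\infty,2\theta]$, with $0\le\varphi''\le\alpha$ and $\varphi''=\alpha$ on $[3\theta,\infty)$. Set $u_R=3\theta$. For $j=R,\dots,1$, put $f_j=\sum_{i\ge j}u_i$, let $d_j$ be the least solution of $\varphi'(d_j)=f_j$, and set $u_{j-1}=u_j+d_j$. Take $a_0=u_0$.

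The largest $d_j$ is $d_1$. Cut $\varphi''$ off smoothly to the right of $d_1$, so that $0\le\varphi'\le2f_1$ everywhere. With $f_{R+1}=0$, we have $\partial_jF(u)=-f_j+f_{j+1}=-u_j$, so $u$ is the minimizer. The Hessian bound is immediate, and $\|\nabla F\|_1\le4Rf_1$.

To bound $f_1$, put $b=\alpha^{-1/2}$ and $y_j=u_j+bf_j$. Since $d_j\le3\theta+b^2f_j$, for $j\ge2$ we have
$$y_{j-1}=(1+b)u_{j-1}+bf_j\le(1+b)^2(y_j+3\theta).$$
As $y_R=3\theta(1+b)$, this gives $y_1\le3R\theta(1+b)^{2R-1}$. Also $f_1\le Ru_1$, so $y_1\ge(1+b)f_1/R$. Hence $f_1\le3R^2\theta(1+b)^{2R-2}$. ∎

### B.4 The hard instances

Assume the hypotheses of Theorem 1, and set
$$\ell=\lceil100L\rceil,\quad\delta=(ND)^{-30},\quad\theta=C_1\Delta\sqrt K,\quad\lambda=8\theta,\quad\alpha=\frac\kappa{16K},$$
$$\Lambda=20R^3\theta(1+\alpha^{-1/2})^{2R-2}.$$
Then $2^{-\ell}\le\delta^2$, and the function $F$ of Lemma 2 satisfies $\|\nabla F\|_1+\lambda\le\Lambda$.

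We first choose the constant in $K$ large, then $C_1$ large, and finally the constant in (3) small. Condition (3) then gives
$$\Lambda K\le\epsilon_0\sqrt m\tag{5}$$
for any prescribed universal $\epsilon_0>0$. In particular, $D$ exceeds any prescribed constant, $\theta\ge RL$, and $R,L,\theta,\Lambda$ are all at most $\epsilon_0\sqrt m$.

Let $\Psi$ be the map of Lemma 1 with parameters $\ell$ and $1/8$. It is $C_0\sqrt{\ell/m}$-Lipschitz for some $C_0\ge1$. Let $\Phi$ be the map with parameters $\ell$ and $h=1/(16C_0R\sqrt\ell)$, and put $\rho=8h\sqrt m$. From now on $S(x)$ and $\omega=16C_0R\ell$ refer to $\Phi$. These choices ensure that
$$\langle\Psi(x),\Psi(y)\rangle\ge\tfrac12\qquad\text{if }y\in\mathbb A\text{ and }|x-y|\le R\rho.\tag{6}$$

Take independent standard Gaussian vectors $\xi_1,\dots,\xi_R,\eta$, and define
$$H_j=\langle\xi_j,\Phi\rangle,\qquad B=\langle\eta,\Psi\rangle,\qquad\Gamma=\chi(H_R/\theta)\big(1-\chi(B/\theta)\big).$$
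Let $H=(H_1,\dots,H_R)$, $A=100\Delta$ and $\beta(t)=\frac{A^2}8(1+\sin(t/A))$. Write points of $\mathbb R^D$ as $(x,t)\in\mathbb R^m\times\mathbb R$, and put
$$V_0=\tfrac12(|x|^2+t^2)+F(H(x)),\qquad V_1=V_0-\Gamma(x)\beta(t),\qquad V_q=V_0-\lambda B(x).$$
Let $p_0,p_1,q_1$ be the densities with these three potentials, in that order. The **null instance** has $p=q=p_0$. The **alternative instance** has $p=p_1$ and $q=q_1$.

**Lemma 3 (Regularity).** *With probability $1-o(1)$, all three densities belong to $\mathcal C_\kappa$.*

*Proof.* Apply (F1) to the process $\sum_jb_j\partial_vH_j(x)$, indexed by $x/\sqrt m$ in the ball of radius $3$ and by unit vectors $b,v$. Its index dimension is at most $3m$. Lemma 1 gives standard deviation at most $C\omega/\sqrt m$ and Lipschitz constant at most $C\omega^2/\sqrt m$. For each process $\partial_v^2H_j(x)$, the corresponding bounds are $C\omega^2/m$ and $C\omega^3/m$. The same bounds hold for $B$.

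Take $u=m$ in (F1), and note that $K\ge C\omega^2\log\omega$. With probability $1-o(1)$, we obtain for all $x$ and $j$
$$\|\nabla H\|^2,\ |\nabla B|^2\le K,\qquad\|\nabla^2H_j\|,\ \|\nabla^2B\|\le K/\sqrt m.$$

The Hessian of $F\circ H$ is $\nabla H^T\nabla^2F\,\nabla H+\sum_j\partial_jF\,\nabla^2H_j$. The first term lies between $0$ and $4\alpha KI=\kappa I/4$. The second, with or without $-\lambda\nabla^2B$, has norm at most $\Lambda K/\sqrt m\le1/8$.

Since $\theta\le\sqrt m$, we have $|\nabla\Gamma|\le C\sqrt K/\theta$ and $\|\nabla^2\Gamma\|\le CK/\theta^2$. Therefore
$$\|\nabla^2(\Gamma\beta)\|\le\frac18+\frac{C\Delta\sqrt K}\theta+\frac{C\Delta^2K}{\theta^2}\le\frac14.$$
All three Hessians lie between $\frac58I$ and $(\frac{11}8+\frac\kappa4)I\preceq\kappa I$. Near $x=0$, all three potentials equal $\frac12(|x|^2+t^2)+F(0)$, so their gradients vanish at the origin. ∎

### B.5 What the samples reveal

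For $(a,b)\in\mathbb R^R\times\mathbb R$, define
$$\bar w_0(a,b)=\frac{e^{-F(a)}}{\int e^{-F}d\gamma},\qquad\bar w_1(a,b)=\bar w_0(a,b)\,e^{\lambda b-\lambda^2/2}.$$
Both have Gaussian mean one, and their logarithms are $\Lambda$-Lipschitz. Put $w_i(x)=\bar w_i(H(x),B(x))$ and $Z_i=\int w_i\,d\gamma$.

Let $\mathbb Q$ be the law under which $\xi$, $\eta$, the samples $(x_l,t_l)_{l\le N}$ and the coins of the test are independent, with standard Gaussian samples. The joint laws in the null and alternative experiments are
$$d\mathbb P_i=Z_i^{-N}\prod_{l=1}^Nw_i(x_l)\,d\mathbb Q,\qquad i=0,1.\tag{7}$$
Under both, $(\xi,\eta)$ keeps its standard Gaussian law.

Call a tuple of points *separated* if they lie in $\mathbb A$ and are pairwise at distance at least $\sqrt m$. Let $\mathcal G$ be the event that $(x_1,\dots,x_N)$ is separated and $|Z_i-1|\le1/(ND)$ for $i=0,1$.

**Lemma 4 (Weights).** *For $i=0,1$, with expectations taken over $(\xi,\eta)$:*

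1. *$\mathbb E\,w_i(x)^r\le e^{2r^2\Lambda^2}$ for all $x$ and $r\ge1$.*
2. *$\mathbb E\prod_{l\le n}w_i(x_l)\le e^{n^2\delta\Lambda^2}$ for separated $(x_1,\dots,x_n)$.*
3. *$\mathbb P_i(\mathcal G)=1-o(1)$.*

*Proof.* Jensen's inequality gives $\log\bar w_i(0)\le\Lambda\sqrt{R+1}$. Hence $\mathbb E\log w_i(x)\le2\Lambda\sqrt{R+1}\le\Lambda^2$, and (F1) gives part 1.

For part 2, each $G_l=(H(x_l),B(x_l))$ is standard Gaussian. By Lemma 1, the cross-covariances $\Sigma_{ll'}$ have norm at most $\delta$. Multiply all cross-covariances by $s\in[0,1]$, and let $J(s)$ be the resulting expectation of $\prod_l\bar w_i(G_l)$. Then $J(0)=1$, and Gaussian interpolation gives
$$J'(s)=\sum_{l<l'}\mathbb E_s\Big[\nabla\log\bar w_i(G_l)^T\,\Sigma_{ll'}\,\nabla\log\bar w_i(G_{l'})\prod_j\bar w_i(G_j)\Big]\le n^2\delta\Lambda^2J(s).$$
Integrating proves part 2.

For part 3, the non-separated pairs have $\gamma^{\otimes2}$-measure at most $Ce^{-cm}$. Part 1 and (5) therefore give
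$$\iint_{\text{not separated}}\mathbb E[w_i(x)w_i(y)]\,d\gamma(x)\,d\gamma(y)\le Ce^{8\Lambda^2-cm}\le\delta.\tag{8}$$
Thus $\mathbb EZ_i^2\le e^{4\delta\Lambda^2}+\delta$, while $\mathbb EZ_i\ge\gamma(\mathbb A)\ge1-\delta$. It follows that $\mathbb E(Z_i-1)^2\le CD\delta$, and Chebyshev's inequality controls $Z_0$ and $Z_1$. By (8), the $\mathbb P_i$-probability that $Z_i\ge1/2$ and the sample is not separated is at most $4N^2\delta$. ∎

**Lemma 5 (The means differ).** *With probability $1-o(1)$, $\mathbb E_{p_1}t-\mathbb E_{q_1}t\ge\Delta$.*

*Proof.* The law $\nu\propto e^{-F}\gamma$ on $\mathbb R^R$ has mode $u$ with $u_R=3\theta$. By (F2), $\nu(a_R<2\theta)\le R/\theta^2$. Splitting the integral over $\mathbb A$ and its complement, we get
$$\mathbb E\big[Z_0\,p_0(\Gamma\ne1)\big]=\int\mathbb E\big[w_0(x)1_{\Gamma(x)\ne1}\big]\,d\gamma(x)\le\frac R{\theta^2}+e^{-\theta^2/2}+Ce^{2\Lambda^2-cm}=o(1).$$
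So $p_0(\Gamma=1)\ge1/2$ with probability $1-o(1)$. Since $\beta\ge0$, the $x$-marginal of $p_1$ is that of $p_0$ reweighted by an increasing function of $\Gamma$. Hence $p_1(\Gamma=1)\ge1/2$ too.

Given $x$, the law of $t$ under $p_1$ is $\frac78$-strongly log-concave. Its mode solves $t^*=\Gamma\frac A8\cos(t^*/A)$, so $|t^*|\le A/8$ and $t^*\ge\Gamma A/9$. By (F2), its mean is within $2$ of $t^*$. Therefore $\mathbb E_{p_1}t\ge A/18-2\ge\Delta$, whereas $\mathbb E_{q_1}t=0$. ∎

**Lemma 6 (Planting).** *Draw all variables from $\mathbb P_0$ and replace $\eta$ by $\tilde\eta=\eta+\lambda v$, where $v=\sum_l\Psi(x_l)$. The resulting law $\tilde{\mathbb P}$ is within $o(1)$ of $\mathbb P_1$ in total variation.*

*Proof.* Under $\mathbb P_0$, the vector $\eta$ is independent of everything else. Thus $d\tilde{\mathbb P}/d\mathbb P_0=\exp(\lambda\langle\eta,v\rangle-\lambda^2|v|^2/2)$, and (7) gives
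$$\frac{d\tilde{\mathbb P}}{d\mathbb P_1}=\Big(\frac{Z_1}{Z_0}\Big)^N\exp\Big(-\frac{\lambda^2}2\big(|v|^2-N\big)\Big).$$
On $\mathcal G$ we have $0\le|v|^2-N\le N^2\delta$, so this ratio is $1+o(1)$. Lemma 4 completes the proof. ∎

### B.6 What the queries reveal

Fix an $(N,R)$-test, and let $X=\{x_1,\dots,x_N\}$. Call a query $(x,t)$ of round $r$ *near* if $\operatorname{dist}(x,X)\le r\rho$, and *far* otherwise.

**Lemma 7 (One field per round).** *Run the test with the oracle for $V_0$. With $\mathbb P_0$-probability $1-o(1)$, every far query of every round $r$ satisfies $|H_j(x)|<\theta$ for all $j\ge r$.*

*Proof.* Consider an auxiliary run in which near queries are answered with $V_0$. Far queries of round $r$ are answered with the potential obtained from $V_0$ by keeping only the first $r$ terms of $F$. We first analyse this run under $\mathbb Q$.

Let $U_{-1}=\emptyset$. For $r\ge0$, let $U_r$ be the union of the sets $S(y)$ over the samples and the near queries of rounds at most $r$. Let $\mathcal F_{-1}$ be generated by the samples and the coins. Obtain $\mathcal F_r$ from $\mathcal F_{r-1}$ by revealing all of $\xi_1,\dots,\xi_r$, together with the entries in $U_r$ of every $\xi_j$. Induction on $r$ shows that:

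- $U_r$ and the queries of round $r$ are $\mathcal F_{r-1}$-measurable;
- the answers of round $r$ are $\mathcal F_r$-measurable;
- given $\mathcal F_r$, the entries outside $U_r$ of the vectors $\xi_j$ with $j>r$ are independent standard Gaussians.

For a far query of round $r$ and $j\ge r$, write
$$H_j(x)=\sum_{i=0}^{r-1}\big\langle\xi_j,\Phi(x)1_{U_i\setminus U_{i-1}}\big\rangle+\big\langle\xi_j,\Phi(x)1_{U_{r-1}^c}\big\rangle.\tag{9}$$

*The revealed terms.* Let $\mathcal L$ be the event that, for some $0\le i<j\le R$,
$$\sup_{x:\ \operatorname{dist}(x,X)>(i+1)\rho}\big|\big\langle\xi_j,\Phi(x)1_{U_i\setminus U_{i-1}}\big\rangle\big|>\frac1R.$$
Given $\mathcal F_{i-1}$, the expression inside the absolute value is a centered Gaussian process. The set $U_i\setminus U_{i-1}$ is covered by at most $N$ sets $S(y)$ with $\operatorname{dist}(y,X)\le i\rho$, and each such $y$ satisfies $|x-y|>\rho$. By Lemma 1, the process has standard deviation at most $\sqrt N\delta$. Its coefficient vector is $C\omega$-Lipschitz in $x/\sqrt m$ and vanishes for $|x|\ge3\sqrt m$.

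With $u=(ND)^3$, the bound in (F1) is at most $C\sqrt N\delta(ND)^{3/2}\le1/R$. Hence
$$\mathbb Q(\mathcal L)\le R^2e^{-(ND)^3}.\tag{10}$$

*The unrevealed term.* Given $\mathcal F_{r-1}$, the last term of (9) is centered Gaussian with variance at most one. Let $\mathcal M$ be the event that its absolute value exceeds $\theta/2$ for some far query and some $j\ge r$. Since $\theta\ge L$,
$$\mathbb Q(\mathcal M\mid\mathcal F_0)\le2NR^2e^{-\theta^2/8}=o(1).\tag{11}$$

*Change of measure.* The variable $Y=\prod_lw_0(x_l)$ is $\mathcal F_0$-measurable, and $d\mathbb P_0/d\mathbb Q\le2Y$ on $\mathcal G$. Lemma 4 and Hölder's inequality give
$$\mathbb E_{\mathbb Q}Y^2\le e^{8N^2\Lambda^2}\le e^{N^2D},\qquad\mathbb E_{\mathbb Q}[Y1_{\text{separated}}]\le2.$$
Combine the first bound with (10) by Cauchy–Schwarz, and the second with (11) by conditioning on $\mathcal F_0$. This yields
$$\mathbb P_0(\mathcal L\cup\mathcal M)\le\mathbb P_0(\mathcal G^c)+2\,\mathbb E_{\mathbb Q}[Y1_{\mathcal L}]+2\,\mathbb E_{\mathbb Q}[Y1_{\text{separated}}1_{\mathcal M}]=o(1).$$

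Outside $\mathcal L\cup\mathcal M$, equation (9) gives $|H_j(x)|\le1+\theta/2<\theta$ for $j\ge r$ at every far query of round $r$. Each omitted term $\varphi(H_{j-1}-H_j)$, with $j>r$, then vanishes in a neighbourhood of the query. All auxiliary answers are therefore correct, and the auxiliary run coincides with the true run. ∎

### B.7 Proof of Theorem 1

Work under $\mathbb P_0$ and run the test with the oracle for $V_0$. This run is independent of $\eta$. Build $\tilde B$, $\tilde\Gamma$ and $\tilde V_1$ from $(\xi,\tilde\eta)$, with $\tilde\eta$ as in Lemma 6. We claim that, with probability $1-o(1)$, the function $\tilde\Gamma$ vanishes near every query.

At far queries, Lemma 7 gives $H_R(x)<\theta$. At near queries, on $\mathcal G$, nonnegativity of $\Psi$ and (6) give
$$\tilde B(x)=\langle\eta,\Psi(x)\rangle+\lambda\sum_l\langle\Psi(x_l),\Psi(x)\rangle\ge\langle\eta,\Psi(x)\rangle+4\theta.$$
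The right side exceeds $2\theta$ at all queries, except with probability at most $NRe^{-2\theta^2}=o(1)$. This proves the claim.

Since also $\tilde V_1(0)=V_0(0)$, the runs with the oracles for $V_0$ and $\tilde V_1$ coincide with probability $1-o(1)$. By Lemma 6, the latter run is within $o(1)$ in total variation of the alternative experiment. The acceptance probabilities in the two experiments thus differ by $o(1)$.

By Lemmas 3 and 5, both instances are admissible with probability $1-o(1)$. A test that distinguishes the hypotheses would make the acceptance probabilities differ by at least $1/3-o(1)$. This is a contradiction. ∎

## Appendix C. Theory related to the smoothed test

### C.1 Proof of Proposition 2

Let $T$ be the Brenier map from $q$ to $p$, and put $u(x)=T(x)-x$. By (F3), the eigenvalues of $\nabla T$ lie in $(0,M]$, where $M=\sqrt{3\kappa}\ge1$. On this interval, $\log y\le y-1-(y-1)^2/(2M)$. Together with strong concavity of $\log p$, this gives
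$$\log\frac qp=\log p(T)-\log p+\log\det\nabla T\le s_p^Tu-\frac{|u|^2}6+\operatorname{div}u-\frac{\|\nabla u\|_F^2}{2M}.$$
Integrate against $q$ and use (1). With norms in $L^2(q)$,
$$\mathrm{KL}(q\|p)+\frac{\|u\|^2}6+\frac{\|\nabla u\|^2}{2M}\le\mathbb E_q[(s_p-s_q)^Tu].$$
Split $u=\Pi_ku+(u-\Pi_ku)$ and apply (F4) to each coordinate. The right side is at most
$$S_k\|u\|+\sqrt{3\,\mathrm{FI}(q\|p)/k}\ \|\nabla u\|.$$
Completing both squares gives $\mathrm{KL}\le\frac32S_k^2+\frac{3M}{2k}\mathrm{FI}$. Finally, $3M/2\le3\sqrt\kappa$. ∎

### C.2 Proof of Theorem 2

Let $X\sim p$ and $Y=X+\sqrt\tau G$. Differentiating the convolution gives
$$s_{p_\tau}(Y)=\mathbb E[s_p(X)\mid Y],\qquad-\nabla^2\log p_\tau(Y)=\mathbb E[\nabla^2V(X)\mid Y]-\operatorname{Cov}(s_p(X)\mid Y).\tag{12}$$
The second expression is at most $\kappa I$, and by (F2) it is at least $\frac13I$ for $\tau\le1$. The same holds for $q_\tau$, so Proposition 2 applies to $(q_\tau,p_\tau)$.

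Write $\mathcal K(\tau)=\mathrm{KL}(q_\tau\|p_\tau)$ and $\mathcal J(\tau)=\mathrm{FI}(q_\tau\|p_\tau)$. Since $|s_p(x)-s_q(x)|\le\kappa|x|$, data processing and (F2) give
$$\mathcal K(\tau)\le\mathcal K(0)\le\mathcal J(0)\le2\kappa^2D.$$
In the other direction, $1\le\mathcal W_{\max}(q,p)\le\mathcal W_2(q_\tau,p_\tau)+2\sqrt\tau$. For $\tau\le1/16$, (F2) therefore gives $\mathcal K(\tau)\ge1/24$.

By (F6),
$$\int_{\bar\tau/2}^{\bar\tau}\frac{\mathcal J(\tau)}{\mathcal K(\tau)}\,d\tau=2\log\frac{\mathcal K(\bar\tau/2)}{\mathcal K(\bar\tau)}\le2\log(48\kappa^2D).$$
Markov's inequality shows that, with probability at least $9/10$,
$$\frac{\mathcal J(\tau)}{\mathcal K(\tau)}\le\frac{40\log(48\kappa^2D)}{\bar\tau}\le\frac k{6\sqrt\kappa}.$$
Proposition 2 then gives $\mathcal K\le\frac32S_k^2+\frac12\mathcal K$. Hence $S_k^2\ge1/72>1/81$. ∎

### C.3 Computing the smoothed score

**Lemma 8 (Picard iteration).** *Let $\pi\propto e^{-|z|^2/2-U(z)}$ on $\mathbb R^D$, where $b=\nabla U$ is $\epsilon$-Lipschitz with $0<\epsilon<1$. Put $M=\|b\|_{L^2(\pi)}$. For $r\ge0$ and $0<h\le1/2$, there is a procedure with $r$ rounds of at most $2rh^{-2}$ evaluations of $b$ whose output $\hat Z$ satisfies*
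$$\mathcal W_2(\operatorname{law}\hat Z,\pi)\le\epsilon^rM+3r\sqrt h\,(\sqrt D+M).$$

*Proof.* Let $(Z_t)_{t\in\mathbb R}$ be the stationary solution of $dZ_t=-(Z_t+b(Z_t))dt+\sqrt2\,dW_t$. Then $Z_t\sim\pi$, and
$$Z_t=O_t-\int_{-\infty}^te^{u-t}b(Z_u)\,du,\qquad O_t=\sqrt2\int_{-\infty}^te^{u-t}\,dW_u.$$
Thus $\|Z_t-O_t\|_2\le M$, and $\|Z_t-Z_u\|_2\le\sqrt{2Dh}+2Mh$ when $|t-u|\le h$.

Put $T=\log(1/h)$, and let $\bar u$ be $u$ rounded down to $h\mathbb Z$. On this grid, define
$$Z_t^{(0)}=O_t,\qquad Z_t^{(i+1)}=O_t-\int_{t-T}^te^{u-t}\,b\big(Z_{\bar u}^{(i)}\big)\,du.$$
Output $\hat Z=Z_0^{(r)}$. This uses only the grid times in $[-r(T+h),0]$, at which the Gaussian process $O$ can be simulated exactly. Each iteration takes one round with the stated number of evaluations.

The errors $e_i=\sup_{t\in h\mathbb Z}\|Z_t^{(i)}-Z_t\|_2$ satisfy $e_0\le M$ and
$$e_{i+1}\le\epsilon\big(e_i+\sqrt{2Dh}+2Mh\big)+hM\le\epsilon e_i+3\sqrt h\,(\sqrt D+M).$$
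Iterating proves the lemma. ∎

**Lemma 9 (Score estimate).** *Let $\tau$ be as in Algorithm 1, and put $M_y=|y|+\sqrt D$. In $R$ rounds of at most $C_\kappa R^5D^2$ score queries, one can compute a random vector $\hat s(y)$ with*
$$|\mathbb E\hat s(y)-s_{p_\tau}(y)|\le\frac{M_y}{300\sqrt D},\qquad\mathbb E|\hat s(y)|^2\le4\kappa^2M_y^2.$$

*Proof.* Take $U(z)=V(y+\sqrt\tau z)$ in Lemma 8, so that $\epsilon=\kappa\tau<1$. If $Z\sim\pi$ and $X=y+\sqrt\tau Z$, then $\mathbb Es_p(X)=s_{p_\tau}(y)$ by (12).

Integration by parts and $x^T\nabla V(x)\ge0$ give
$$D=\mathbb E\Big[X^T\Big(\nabla V(X)+\frac{X-y}\tau\Big)\Big]\ge\frac{\mathbb E|X|^2-|y|^2}{2\tau}.$$
Hence $\|s_p(X)\|_2\le\kappa M_y$ and $M\le\kappa\sqrt\tau M_y$.

Apply Lemma 8 with $r=R-1$ and $\sqrt h=1/(3600\kappa^2R\sqrt D)$. Use the last round to evaluate $\hat s(y)=s_p(y+\sqrt\tau\hat Z)$. Under the coupling in that lemma,
$$\|\hat s(y)-s_p(X)\|_2\le\big(\kappa(\kappa\tau)^R+6\kappa^2R\sqrt h\big)M_y\le\frac{M_y}{300\sqrt D}.$$
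Both claims follow. ∎

### C.4 Proof of Theorem 3

Condition on $\tau$, and use independent randomness for the estimates $\hat s(Y_i)$. Put $E_i=\hat s(Y_i)+G_i/\sqrt\tau$. We have $\mathbb E[G_i/\sqrt\tau\mid Y_i]=-s_{q_\tau}(Y_i)$ and $\|M_{Y_i}\|_2\le3\sqrt D$. By Lemma 9, the regression function of $E_i$ on $Y_i$ is within $1/100$ of $s_{p_\tau}-s_{q_\tau}$ in $L^2(q_\tau)$.

For the analysis, let $P=(P_1,\dots,P_J)^T$ be an orthonormal basis in $L^2(q_\tau)$ of the polynomials of degree at most $k$. Here $J\le(D+1)^k$. Put
$$\hat\Sigma=\frac1n\sum_iP(Y_i)P(Y_i)^T,\qquad\hat b=\frac1n\sum_iP(Y_i)E_i^T.$$
Then $\|\mathbb E\hat b\|_F$ is within $1/100$ of $S_k(q_\tau,p_\tau)$. Least squares does not depend on the basis, so $\hat S=\|\hat\Sigma^{-1/2}\hat b\|_F$ whenever $\hat\Sigma$ is invertible.

By (F5), Lemma 9 and Cauchy–Schwarz,
$$\mathbb E\|\hat\Sigma-I\|_F^2\le\frac{J^2C^k}n,\qquad\mathbb E\|\hat b-\mathbb E\hat b\|_F^2\le\frac{C_\kappa JC^kD}{n\tau}.$$
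Choose $n=\lceil\exp(C_\kappa k\log D)\rceil$ with a sufficiently large constant. Both Frobenius errors are then at most $1/100$ with probability at least $9/10$.

On this event, $q=p$ implies $\hat S\le0.02/\sqrt{0.99}<1/20$. Under the alternative, Theorem 2 shows that with probability at least $8/10$,
$$\hat S\ge\frac{1/9-0.02}{\sqrt{1.01}}>\frac1{20}.$$
Finally, $k\le C_\kappa D^{1/(2R)}\log D$, and the numbers of queries and operations are polynomial in $n$, $J$ and $D$. ∎

## Appendix D. Theory related to the trade-off

### D.1 Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, $\kappa\ge2$ and $K\ge1$ give $(1+4\sqrt{K/\kappa})^2\le15K$. With $\Delta=1$, the left side of (3) is therefore at most $(120K)^{R+1/2}$. So (3) holds whenever
$$K\le cD^{1/(2R+1)}.\tag{13}$$
For $R\le\log D$, this follows from $\log(ND)\le cD^{1/(4R+2)}/\log^2D$.

If $R\le c\log D/\log\log D$, then $D^{1/(4R+2)}\ge\log^5D$. The term $\log D$ in $\log(ND)$ is thus absorbed, and Theorem 1 gives the lower bound. In the same range, for large $D$, both bounds on $\log N^*$ lie between $D^{1/(12R)}$ and $D^{1/R}$. ∎

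### D.2 Proof of Theorem 5

*Lower bound.* Take $N=\lfloor D^a\rfloor$ and $\Delta=1$, so that $L\le(a+1)\log D$. If $R\le c\log D/\log\log D$, then $K\le C_a\log^5D$ and (13) holds for large $D$. This gives the first term, which dominates the second when $\kappa<\log D$.

Now let $\kappa\ge\log D$ and $R\le\epsilon(\kappa/\log\kappa)^{1/4}$. Then $K\le C_aR^2\log^2D\,\log\kappa$. For a small $\epsilon$ depending only on $a$,
$$\big(1+4\sqrt{K/\kappa}\big)^{2R}\le\exp\big(8R\sqrt{K/\kappa}\big)\le D^{C_a\epsilon^2}\le D^{1/20}.$$
Also $R^3K^{3/2}\le C_a\kappa^{3/2}\log^5D\le C_aD^{3/8}\log^5D$. Since $1/20+3/8<1/2$, condition (3) holds for large $D$.

*Upper bound.* Apply Lemma 8 to $U(z)=V(z/\sqrt\kappa)-|z|^2/2$, for which $\epsilon=1-1/(2\kappa)$ and $M\le\sqrt{2\kappa D}$. In $C\kappa\log D$ rounds, with polynomially many queries, we obtain $n=CD^3$ independent samples from a law $\hat p$ with $\mathcal W_2(\hat p,p)\le1/10$.

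Let $\mu$ be $q$ or $\hat p$, so that $\mathbb E_\mu|x|^2\le3D$, and let $\mu_n$ be its empirical measure. Halfspaces have VC dimension $D+1$, so the expected uniform error of $\mu_n$ over halfspaces is at most $C\sqrt{D/n}$ (Vershynin, 2018). Along each slice, integrate the difference of the distribution functions over $[-T,T]$, and bound the tails by second moments. This gives
$$\mathbb E\,\mathcal W_{\max}(\mu_n,\mu)\le CT\sqrt{D/n}+\frac{6D}T\le\frac1{100}$$
for $T=1200D$ and a sufficiently large constant in $n$.

By Markov's inequality, with probability at least $9/10$, the $\mathcal W_{\max}$ distance between the two empirical measures is within $3/10$ of $\mathcal W_{\max}(q,p)$. Rejecting when it exceeds $1/2$ solves (2). ∎
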